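\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\Pi_{\cX}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}

\title{A Square-Root Law for the Stochastic Penalty Model\\ with Big Constraints}
\author{Claude}
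\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic penalty model turns optimization over an intersection of $m$ convex sets into a finite sum. Under linear regularity with constant $\gamma$, the best known worst-case guarantees are those of generic finite sums: a strongly convex problem takes about $\min\{1/(\gamma\eps),\,m+\sqrt{m/(\gamma\eps)}\}$ cheap projections. We show that {\em big constraints are easier than big data}. A random sample of about $\sqrt{m/\gamma}$ constraints preserves the $O(1/\lambda)$ guarantee of the whole model, up to an error that then decays exponentially. In dimension $d$, about $\sqrt d/\gamma$ constraints suffice, whatever $m$ is. This leads to a method that needs $\tO(\gamma^{-1}\min\{\gamma m,d\}^{1/4}/\sqrt\eps)$ projections and, up to logarithms, no more gradients than an optimal unconstrained method. No interior point or smoothness of the sets is required, and the same factor appears for convex and nonconvex losses. The exponents are sharp: up to logarithms, no choice of constraints or of penalty weights gives a smaller or cheaper model in the worst case, even if it is made with full knowledge of the problem.
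\end{abstract}

\section{Introduction}

Training a model subject to many requirements leads to the problem
\begin{equation}\label{eq:pb}
\min_{x\in\cX} f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x),\qquad \emptyset\ne\cX\eqdef\bigcap_{j=1}^m\cX_j\subseteq\R^d .
\end{equation}
Each $\cX_j$ is closed, convex and easy to project onto, while a projection onto $\cX$ is too expensive to use inside a loop. We want to know how many of the cheap projections are needed when $m$ is large.

\subsection{Big constraints as big data}

Mishchenko and Richt\'arik \cite{MR18} called this the {\em big constraints} regime and proposed the model
\begin{equation}\label{eq:full}
\min_{x\in\R^d} f(x)+\frac{\lambda}{m}\sum_{j=1}^m h_j(x),\qquad h_j(x)\eqdef\frac12\dist^2(x,\cX_j).
\end{equation}
A gradient of $h_j$ costs one projection, so any finite-sum solver applies. Suppose that $f$ is $\mu$-strongly convex, that $\|\nabla f(x^*)\|\le G$ at the solution $x^*$ of \eqref{eq:pb}, and that the sets are linearly regular with constant $\gamma$ (Assumption~\ref{as:reg}). They proved that the solution of \eqref{eq:full} is then within squared distance $G^2/(\gamma\mu\lambda)$ of $x^*$, and that its loss is within $2G^2/(\gamma\lambda)$ of $f^*\eqdef f(x^*)$. Accuracy $\eps$ therefore calls for $\lambda\asymp G^2/(\gamma\eps)$. In terms of
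\[
K\eqdef \frac{G}{\sqrt{\mu\eps}},
\]
stochastic gradient descent (SGD) on \eqref{eq:full} uses about $K^2/\gamma$ projections, and accelerated variance reduction \cite{Katyusha,LZ} uses about $m+K\sqrt{m/\gamma}$.

There is a good reason to expect that nothing better is possible. The smaller of these two numbers is the lower bound of Woodworth and Srebro \cite{WS} for an average of $m$ proximable functions with Lipschitz constant $G/\sqrt\gamma$, and $G/\sqrt\gamma$ is the root mean square size of the multipliers of \eqref{eq:pb}. Any improvement has to use a property of constraints that generic summands lack.

\subsection{Contributions}

We identify such a property and determine what it gives for penalty models.
\begin{enumerate}
\item {\bf A square-root law.} A random sample of $\tO(\gamma^{-1}\sqrt{\min\{\gamma m,d\}})$ constraints retains both guarantees of \eqref{eq:full} on the optimal value and on the distance to $x^*$ (Theorem~\ref{thm:upper}). The accuracy enters the sample size only through logarithms.
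\item {\bf Matching lower bounds.} Below this threshold, even the best subset of $k$ constraints can have the Monte Carlo error $1/(1+\gamma k)$. Arbitrary penalty weights cannot produce a cheaper model than uniform sampling does (Theorem~\ref{thm:lower}).
\item {\bf A faster method.} We solve \eqref{eq:pb} with $\tO(\gamma^{-1}K\min\{\gamma m,d\}^{1/4})$ projections and $\tO(n+\sqrt{nL/\mu})$ gradients of the $L$-smooth losses (Theorem~\ref{thm:main}). Thus $m^{1/4}$ replaces the finite-sum factor $\sqrt m$. Convex and nonconvex losses are covered by Corollaries~\ref{cor:cvx} and~\ref{cor:ncvx}.
\end{enumerate}
The gain occurs when $\gamma m\gg1$, which is the regime where sampling constraints is cheaper than reading all of them. Our lower bounds apply to penalty models and to methods that certify their answer. We do not prove optimality among all algorithms with a projection oracle.

\section{Subsampled Penalty Approach to Big Constraints}

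\subsection{Linear regularity}

Besides convexity, our only condition on the sets is the standard one from \cite{Nedic,NRP,MR18}. It is in force throughout.

\begin{assumption}[Stochastic linear regularity]\label{as:reg}
For some $\gamma\in(0,1]$ and all $x\in\R^d$,
\[
\frac1m\sum_{j=1}^m\dist^2(x,\cX_j)\ge\gamma\dist^2(x,\cX).
\]
\end{assumption}

We write $s\eqdef\gamma m$. This number measures the redundancy of the constraints. The set $\cX$ may be unbounded and may have empty interior.

\subsection{Subsampled penalty reformulation}

Fix a real number $k\in(0,m]$. Let $S\subseteq[m]\eqdef\{1,\dots,m\}$ contain each index independently with probability $k/m$. We study the model
\begin{equation}\label{eq:sub}
Opt_{\lambda,S}\eqdef\min_{x\in\R^d} f(x)+\lambda h_S(x),\qquad h_S\eqdef\frac1k\sum_{j\in S}h_j ,
\end{equation}
and denote its solution by $x^*_{\lambda,S}$. For $k=m$ this is \eqref{eq:full}. For $k<m$, the minimizer can exploit the particular sample, and the difficulty is to limit what it gains by doing so.

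\subsection{Assumptions on $f$}

In Section~\ref{sec:exact}, $f$ is differentiable and strongly convex. The algorithms require each $f_i$ to be $L$-smooth, and we treat strongly convex, convex and nonconvex $f_i$ in turn. The symbols $\tO$ and $\widetilde\Omega$ hide polylogarithmic factors in $n$, $\min\{m,d\}$, $1/\gamma$, the condition numbers and the relative accuracies. All bounds that do not involve $d$ hold, with the same proofs, in a Hilbert space.

\subsection{Other approaches}

Random constraint projection and stochastic smoothing \cite{Nedic,WB,PN,Fercoq} have guarantees independent of $m$, of order $1/\eps$ at best for strongly convex losses. The decoupling method of \cite{MR19} attains order $1/\sqrt\eps$, with a polynomial dependence on $m$ and one dual vector per constraint. Linear constraints allow sharper results \cite{MR19,LGA}, and functional constraints are treated in \cite{Cotter,CN}. We know of no earlier bound that improves on $\min\{K^2/\gamma,\,m+K\sqrt{m/\gamma}\}$ in every dimension under Assumption~\ref{as:reg} alone.

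Classical constraint sampling \cite{Clarkson,CC} uses a number of samples at least linear in $d$, and controls the fraction of violated constraints. A penalty model needs, in addition, control of the multipliers. Maurey's sampling argument \cite{Pisier} and the dimension-free Carath\'eodory and Helly theorems \cite{ABMT} give a squared error proportional to $1/k$. This corresponds to the term $1/(\gamma\theta)$ in \eqref{eq:k} below.

Three of our tools are borrowed: the dual description of linear regularity \cite{BBL}, the randomized primal-dual gradient method \cite{LZ} with sampling by square roots of smoothness constants (as in \cite{JST}), and recursive regularization \cite{AZ18}. The proof of Theorem~\ref{thm:upper} uses a martingale of posterior probabilities, a device familiar from repeated games \cite{AM} and stochastic localization \cite{Eldan}.

\section{Exact Solution Theory}\label{sec:exact}

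\subsection{Upper bounds}

For $\theta\in(0,1]$, define
\begin{equation}\label{eq:k}
k(\theta)\eqdef\min\left\{m,\ \ \frac1{\gamma\theta},\ \ 16\sqrt{\frac m\gamma}\,\log\frac{2\sqrt m}{\theta},\ \ \frac{C_0\sqrt d}{\gamma}\log^2\frac{ed}{\gamma\theta}\right\},
\end{equation}
where $C_0\ge1$ is an absolute constant fixed in Appendix~\ref{app:upper}. The last two terms are the new ones.

\begin{theorem}\label{thm:upper}
Let $f$ be differentiable and $\mu$-strongly convex, and let $k(\theta)\le k\le m$.
\begin{itemize}
\item[(i)] There are multipliers $u_j=u_j(S)$, $j\in S$, with $u_j$ normal to $\cX_j$ at $x^*$, such that
\[
\EE\Big\|\nabla f(x^*)+\sum_{j\in S}u_j\Big\|^2\le\theta\|\nabla f(x^*)\|^2,\qquad
\EE\sum_{j\in S}\|u_j\|^2\le\frac{16}{\gamma k}\|\nabla f(x^*)\|^2 .
\]
\item[(ii)] For all $\lambda>0$ we have $Opt_{\lambda,S}\le f^*$ and
\[
f^*-\EE\, Opt_{\lambda,S}\le\Big(\frac{8}{\gamma\lambda}+\frac{\theta}{2\mu}\Big)\|\nabla f(x^*)\|^2 .
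\]
\item[(iii)] For all $\lambda>0$,
\[
\EE\|x^*_{\lambda,S}-x^*\|^2\le\Big(\frac{16}{\gamma\mu\lambda}+\frac{\theta}{\mu^2}\Big)\|\nabla f(x^*)\|^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

With $\theta=\min\{1,\mu/(\gamma\lambda)\}$, part (iii) is the guarantee of \cite{MR18} for the full model, up to a factor of $17$. Part (i) explains why $\lambda$ does not have to grow: the sample carries multipliers of the size one would have if it were itself linearly regular with constant $\gamma/16$.

The idea of the proof is as follows. Linear regularity splits every normal vector of $\cX$ into $m$ small pieces, one normal to each $\cX_j$. Any nonnegative combination of the pieces is {\em again} normal to $\cX$ and can be split afresh. This is the property that generic finite sums lack. We toss a coin for each piece, double it or discard it, add up, and repeat. The norm stays under control for about $s$ rounds. Over that many rounds, a bias of $1/\sqrt s$ in the coins of the sampled indices is hard to detect, so the splittings cannot avoid $S$. The bias transfers to $S$ a fraction $s\cdot s^{-1/2}\cdot k/m=k\sqrt{\gamma/m}$ of the original vector, which is of order one when $k\asymp\sqrt{m/\gamma}$.

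\subsection{Lower bounds}

One could hope to do better by choosing the constraints, or their weights, with the solution in hand. Consider therefore any model
\begin{equation}\label{eq:weighted}
\min_x f(x)+\sum_{j=1}^m\lambda_jh_j(x),\qquad\lambda_j\ge0,\qquad\text{with cost}\quad \Sigma\eqdef\sum_{j=1}^m\sqrt{\lambda_j/\mu}.
\end{equation}
The quantity $\Sigma$ is the leading term in the number of projections that accelerated finite-sum methods with importance sampling spend on \eqref{eq:weighted}; see \cite{JST} and Appendix~\ref{app:solver}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\le1/100$, $s=\gamma m\ge1$, $\mu,G>0$ and $\zeta\in[0,1]$. There are closed convex cones $\cX_1,\dots,\cX_m$ satisfying Assumption~\ref{as:reg}, and a quadratic $f$ with Hessian $\mu I$ and $\|\nabla f(x^*)\|=G$, for which the statements below hold. The dimension is $O(m\log(m/\zeta))$ if $\zeta>0$, and the space is $\ell_2$ if $\zeta=0$.
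\begin{itemize}
\item[(i)] For every $S\subseteq[m]$ with $|S|\le c\sqrt{m/\gamma}/\log(2s)$ there is a point $x$ such that
\[
\dist(x,\cX_j)\le\frac{\zeta G}{\mu}\quad\text{for all }j\in S,\qquad f(x)\le f^*-\frac{c\,G^2}{\mu(1+\gamma|S|)} .
\]
\item[(ii)] Let $K=G/\sqrt{\mu\eps}\ge4$. Every model \eqref{eq:weighted} with optimal value at least $f^*-\eps$ has
\[
\Sigma\ge\frac{cK}{\gamma}\min\left\{K,\ \frac{s^{1/4}}{\sqrt{\log(2s)}}\right\}.
\]
\item[(iii)] Let $\zeta=0$ and $K\ge4$. If $f\ge f^*-\eps$ on $\bigcap_{j\in S}\cX_j$, then
\[
|S|\ge c\min\left\{\frac{K^2}{\gamma},\ \frac{\sqrt{m/\gamma}}{\log(2s)}\right\}.
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Given $\lambda$, an inverse polynomial $\zeta$ makes the penalty of the point in (i) negligible. The two theorems thus locate a threshold. The worst-case sampling error is of order $1/(1+\gamma k)$ until $k$ is within a logarithmic factor of $\sqrt{m/\gamma}$, and it decays exponentially beyond that window. For fixed $\gamma$, the dimension of the example is nearly linear in $m$, so the exponent of $d$ in \eqref{eq:k} is sharp as well.

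The obstruction is one of conditioning. For $\zeta>0$, some $O(1/\gamma)$ constraints of the example already describe $\cX$ exactly, yet a penalty model of moderate weight needs nearly $\sqrt{m/\gamma}$ of them.

\subsection{Summary of key results}

Take $\theta=1/K^2$, $k=k(\theta)$ and $\lambda=16G^2/(\gamma\eps)$. Then \eqref{eq:sub} has expected error at most $\eps$ and expected cost $\EE\Sigma=4K\sqrt{k/\gamma}$. Table~\ref{tbl:summary} compares this with Theorem~\ref{thm:lower}.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
Lower bound (any model) & Quantity & Upper bound (uniform sample)\\
\midrule
$\widetilde\Omega\big(\gamma^{-1}\min\{K^2,s^{1/2}\}\big)$ & constraints kept & $\tO\big(\gamma^{-1}\min\{K^2,s^{1/2}\}\big)$\\[3pt]
$\widetilde\Omega\big(\gamma^{-1}K\min\{K,s^{1/4}\}\big)$ & cost $\Sigma$ & $\tO\big(\gamma^{-1}K\min\{K,s^{1/4}\}\big)$\\
\bottomrule
\end{tabular}
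\caption{Dimension-free size and cost of a penalty model of accuracy $\eps$, for $\gamma\le1/100$, $s=\gamma m\ge1$ and $K\ge4$.}
\label{tbl:summary}
\end{table}

\section{Total Complexity}

Our projection counts are expressed through
\[
P(K)\eqdef\frac K\gamma\min\big\{K,\ s^{1/2},\ s^{1/4},\ d^{1/4}\big\}.
\]
The first two entries recover the known rates in Table~\ref{tbl:complexity}. The third improves on both as soon as $s\gg1$ and $K\gg s^{1/4}$. For $K\ge\sqrt s$ the saving is a factor $s^{1/4}$.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Method & Projections\\
\midrule
SGD on \eqref{eq:full} \cite{MR18,Fercoq} & $K^2/\gamma$\\[2pt]
Accelerated gradient descent on \eqref{eq:full} \cite{MR18} & $mK/\gamma^{1/2}$\\[2pt]
Accelerated variance reduction on \eqref{eq:full} \cite{Katyusha,LZ} & $m+m^{1/2}K/\gamma^{1/2}$\\[2pt]
Algorithm~\ref{alg:outer}, any $d$ & $m^{1/4}K/\gamma^{3/4}$\\[2pt]
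Algorithm~\ref{alg:outer}, any $m$ & $d^{1/4}K/\gamma$\\
\bottomrule
\end{tabular}
\caption{Projections needed for a strongly convex loss. The first three rows insert $\lambda\asymp G^2/(\gamma\eps)$ into the standard rates. Logarithms and terms due to the initial point or to noise in $\nabla f_i$ are omitted.}
\label{tbl:complexity}
\end{table}

\subsection{A solver for \eqref{eq:sub}}

We will apply the solver to several objectives, so we state it for a general $F=\frac1n\sum_iF_i$ such that each $F_i-\frac M2\|\cdot\|^2$ is convex and $L$-smooth, where $M>0$. Given $S$, write
\begin{equation}\label{eq:phi}
F+\lambda h_S=\frac M2\|\cdot\|^2+\sum_{i\in I}\phi_i .
\end{equation}
Here the $\phi_i$ are the $n$ functions $\frac1n(F_i-\frac M2\|\cdot\|^2)$, with smoothness $L_i=L/n$, and the $|S|$ functions $\frac\lambda kh_j$, with smoothness $L_i=\lambda/k$. Algorithm~\ref{alg:inner} is the method of \cite{LZ}, with probabilities chosen so that the number of visits to a term depends on the smoothness of that term only.

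\begin{algorithm}[h]
\caption{$\MM(F,M,B,\eta,x^0)$: sample and solve}\label{alg:inner}
\begin{algorithmic}
\State Set $k=k(1/B^2)$ and $\lambda=MB^2/\gamma$, draw $S$, and form \eqref{eq:phi}
\State $a_i=(1+\sqrt{L_i/M})^{-1}$, \ $\rho=(\sum_{i\in I}a_i^{-1})^{-1}$, \ $T=\lceil\rho^{-1}\log(\rho^{-3}\eta^{-1})\rceil$
\State $q^0=0$, and $z_i^0=x^0$ for all $i\in I$
\For{$t=0$ {\bfseries to} $T-1$}
\State $x^{t+1}=(1-\rho)x^t-\frac\rho M\big(\sum_{i\in I}\nabla\phi_i(z_i^t)+(1-\rho)q^t\big)$ \Comment{stored gradients}
\State Sample $i\in I$ with probability $\rho/a_i$
\State $z_i^{t+1}=(1-a_i)z_i^t+a_ix^{t+1}$, and keep the other points $z^t_{i'}$
\State $q^{t+1}=\frac{a_i}{\rho}\big(\nabla\phi_i(z_i^{t+1})-\nabla\phi_i(z_i^t)\big)$
\EndFor
\State {\bfseries Output:} $x^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inner}
Let $B\ge1$, $0<\eta\le1/16$ and $x_F\eqdef\argmin_{\cX}F$. The output of Algorithm~\ref{alg:inner} satisfies
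\[
\EE\|x^T-x_F\|^2\le\frac{64\|\nabla F(x_F)\|^2}{M^2B^2}+2\eta\|x^0-x_F\|^2 .
\]
In expectation, the algorithm uses $\tO(P(B))$ projections and $\tO(n+\sqrt{nL/M})$ gradients $\nabla F_i$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:solver}. \end{proof}

\section{Increasing Regularization Method}

Theorem~\ref{thm:inner} with $B\asymp K$ gives a point at distance $O(\sqrt{\eps/\mu})$ from $x^*$. Constraints outside the sample may be violated by that much, whereas an objective error $\eps$ after projection calls for infeasibility $\eps/G$, which is $K$ times smaller. We close this gap by the recursive regularization of \cite{AZ18}, drawing a new sample at each stage.

\begin{algorithm}[h]
\caption{Increasing Regularization Method}\label{alg:outer}
\begin{algorithmic}
\State {\bfseries Input:} $x^0$, accuracy $\eps$, bounds $G\ge\|\nabla f(x^*)\|$ and $D\ge\|x^0-x^*\|$
\State $J=\lceil\log_2K^2\rceil$, \ $M_r=2^r\mu$, \ $\eta=\eps/\big(16(J+1)M_J(D^2+\eps/\mu)\big)$, \ $F^0=f$
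\For{$r=0$ {\bfseries to} $J$}
\State $B_r=32\,G\sqrt{(J+1)/(M_r\eps)}$
\State $x^{r+1}=\MM(F^r,M_r,B_r,\eta,x^0)$
\State $F^{r+1}=F^r+\frac{M_r}{2}\|\cdot-x^{r+1}\|^2$ \Comment{added to every component}
\EndFor
\State {\bfseries Output:} $\hat x=x^{J+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Strongly convex losses}

\begin{theorem}\label{thm:main}
Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, and let $0<\eps\le G^2/L$. The output of Algorithm~\ref{alg:outer} satisfies
\begin{align*}
\EE f(\PP(\hat x))-f^*&\le3\eps, & \EE|f(\hat x)-f^*|&\le3\eps,\\
\EE\dist^2(\hat x,\cX)&\le\eps^2/G^2, & \EE\|\hat x-x^*\|^2&\le4\eps/\mu .
\end{align*}
In expectation, the algorithm uses $\tO(P(K))$ projections onto the sets $\cX_j$ and $\tO(n+\sqrt{nL/\mu})$ gradients $\nabla f_i$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:outer}. \end{proof}

The method never projects onto $\cX$. The first inequality describes the result of one optional projection at the end. Up to logarithms, the gradient count is the optimal one for unconstrained finite sums \cite{WS}.

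Solving \eqref{eq:sub} also certifies the answer. With $\Phi=f+\lambda h_S$, the computable number $\Phi(x)-\|\nabla\Phi(x)\|^2/(2\mu)$ is a lower bound on $f^*$, and it converges linearly to $Opt_{\lambda,S}$ along the iterates of Algorithm~\ref{alg:inner}. Any method that derives a lower bound of accuracy $\eps$ from the constraints it has queried, for instance a Lagrangian or cutting-plane bound, is subject to Theorem~\ref{thm:lower}(iii). For $4\le K\le s^{1/4}$ it needs $\widetilde\Omega(K^2/\gamma)$ projections. Taking $K=s^{1/4}$ shows that no such method has a guarantee $\tO(s^aK/\gamma)$ in Hilbert space with $a<1/4$.

\subsection{Convex and nonconvex losses}

\begin{corollary}\label{cor:cvx}
Let each $f_i$ be convex and $L$-smooth. Suppose that \eqref{eq:pb} has a solution with $\|\nabla f(x^*)\|\le G$ and $\|x^0-x^*\|\le D$, and let $0<\eps\le\min\{G^2/L,GD\}$. A point with $\EE f(\PP(\hat x))-f^*\le4\eps$ and $\EE\dist^2(\hat x,\cX)\le\eps^2/G^2$ can be found using $\tO(P(GD/\eps))$ projections and $\tO(n+\sqrt{nLD^2/\eps})$ gradients in expectation.
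\end{corollary}

Without convexity, we measure stationarity as in \cite{DG}, through
\[
\prox(x)\eqdef\argmin_{y\in\cX}\ f(y)+L\|y-x\|^2 .
\]

\begin{corollary}\label{cor:ncvx}
Let each $f_i$ be $L$-smooth, and let $\|\nabla f\|\le G$ on $\cX$. Suppose that $x^0\in\cX$, $f(x^0)-\inf_\cX f\le\Delta$ and $0<\eps\le\min\{G,\sqrt{L\Delta}\}$. A point with $4L^2\,\EE\|\hat x-\prox(\hat x)\|^2\le\eps^2$ can be found using $\tO(L\Delta\eps^{-2}P(G/\eps))$ projections and $\tO(nL\Delta\eps^{-2})$ gradients in expectation.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:outer}. With the other parameters fixed, their projection counts are $\tO(\min\{m,d\}^{1/4}\eps^{-1})$ and $\tO(\min\{m,d\}^{1/4}\eps^{-3})$.

\clearpage
\appendix
\part*{Supplementary Material}

\section{Basic Facts and Notation}

Let $\cC$ be closed and convex, and let $\bar x\in\cC$. If $y$ is normal to $\cC$ at $\bar x$, then
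\begin{equation}\label{eq:normal}
\langle y,x-\bar x\rangle\le\|y\|\dist(x,\cC)\qquad\text{for all }x .
\end{equation}
The subdifferential of $\dist(\cdot,\cC)$ at $\bar x$ consists of the normal vectors of norm at most $1$. For a closed convex cone $N$ with polar $N^\circ$, Moreau's decomposition gives $\dist(x,N^\circ)=\|\Pi_N(x)\|$ and $\langle\Pi_N(x),x\rangle=\|\Pi_N(x)\|^2$.

A {\em $p$-sample} of a finite set contains each element independently with probability $p$. We use three standard estimates.
\begin{itemize}
\item (Azuma) A martingale with increments bounded by $c$ has $\Prob(Z_T\le Z_0-u)\le e^{-u^2/(2Tc^2)}$.
\item (Chernoff) A sum $Z$ of independent $[0,1]$-valued variables has $\Prob(Z\le\EE Z/2)\le e^{-\EE Z/8}$ and $\Prob(Z\ge2\EE Z)\le e^{-\EE Z/3}$.
\item For $0<r\le1$, the unit sphere of $\R^d$ has an $r$-net with at most $(3/r)^d$ points.
\end{itemize}

\subsection{Dual form of linear regularity}

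We say that closed convex cones $N_1,\dots,N_m\subseteq N$ form an {\em $(s,\alpha)$-splitting} of the closed convex cone $N$ if, for every $v\in N$, there are $y_j\in N_j$ with
\begin{equation}\label{eq:split}
\Big\|v-\sum_jy_j\Big\|\le\alpha\|v\|,\qquad\sum_j\|y_j\|^2\le\frac{\|v\|^2}{s}.
\end{equation}
In this definition and in Lemmas~\ref{lem:dual} and~\ref{lem:sample}, $s>0$ is arbitrary. The first lemma is a quantitative form of a known duality \cite{BBL}.

\begin{lemma}\label{lem:dual}
\begin{itemize}
\item[(i)] Let $\bar x\in\cC\subseteq\cC_j$, where all sets are closed and convex, and suppose that
\[
\dist(x,\cC)\le\Big(\frac1s\sum_j\dist^2(x,\cC_j)\Big)^{1/2}+\alpha\|x-\bar x\|\qquad\text{for all }x .
\]
Then the normal cones of the $\cC_j$ at $\bar x$ form an $(s,\alpha)$-splitting of the normal cone of $\cC$ at $\bar x$.
\item[(ii)] If $(N_j)$ is an $(s,0)$-splitting of $N$, then $\sum_j\dist^2(x,N_j^\circ)\ge s\dist^2(x,N^\circ)$ for all $x$.
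\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $v$ be a unit normal to $\cC$ at $\bar x$. By \eqref{eq:normal} and the hypothesis, $v$ is a subgradient at $\bar x$ of the continuous convex function
\[
x\mapsto s^{-1/2}\dist\big((x,\dots,x),\,\cC_1\times\dots\times\cC_m\big)+\alpha\|x-\bar x\| .
\]
The sum and chain rules give \eqref{eq:split}.

(ii) Split $v=\Pi_N(x)$. By \eqref{eq:normal} and Cauchy--Schwarz,
\[
\|v\|^2=\sum_j\langle y_j,x\rangle\le\frac{\|v\|}{\sqrt s}\Big(\sum_j\dist^2(x,N_j^\circ)\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{Exact Theory: Upper Bounds}\label{app:upper}

\subsection{The sampling lemma}

\begin{lemma}\label{lem:sample}
Let $N_1,\dots,N_m$ be an $(s,\alpha)$-splitting of $N$, let $v\in N$, and let $S$ be a $p$-sample of $[m]$ with $p\in(0,1]$. There are $u_j=u_j(S)\in N_j$, equal to zero for $j\notin S$, such that
\[
\EE\Big\|v-\sum_ju_j\Big\|\le\Big(2\sqrt m\,e^{-p\sqrt s/16}+\alpha s\Big)\|v\|,\qquad
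\EE\sum_j\|u_j\|^2\le\frac{8\|v\|^2}{ps}.
\]
\end{lemma}
\begin{proof}
Put $a=p\sqrt s$. If $a\le8$, then $u_j=0$ works because $2e^{-1/2}>1$. Assume $a>8$, so that $s>64$, and set
\[
\beta=\frac2s\le\frac p{32},\qquad T=\Big\lceil\frac{as}{16}\Big\rceil\le\frac{as}{8}.
\]
All random variables below take finitely many values.

\smallskip\noindent{\em Step 1: repeated splitting.}
For each $w\in N$, fix vectors $y_j(w)$ as in \eqref{eq:split}. We may assume that $\|\sum_jy_j(w)\|\le\|w\|$. Indeed, we can multiply them by the factor in $[0,1]$ that makes their sum the projection of $w$ onto the segment $[0,\sum_jy_j(w)]$, and this preserves \eqref{eq:split}.

Let $\xi_{t,j}\in\{-1,1\}$, for $1\le t\le T$ and $j\in[m]$, be independent with $\Prob(\xi_{t,j}=\xi)=(1-\beta\xi)/2$. Their mean is $-\beta$. Let $\cF_t$ be generated by the signs up to time $t$, and define
\[
v_0=v,\qquad y_{t,j}=y_j(v_t),\qquad v_{t+1}=\sum_j(1+\xi_{t+1,j})\,y_{t,j}.
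\]
The coefficients are nonnegative, so $v_t\in N$ for all $t$. By independence and \eqref{eq:split},
\begin{equation}\label{eq:decay}
\EE\big[\|v_{t+1}\|^2\mid\cF_t\big]\le\Big((1-\beta)^2+\frac{1-\beta^2}{s}\Big)\|v_t\|^2\le(1-\beta)\|v_t\|^2 .
\end{equation}
Since $\sqrt{1-\beta}\le1-\beta/2$, it follows that
\begin{equation}\label{eq:sum}
\sum_{t=0}^{T}\big(\EE\|v_t\|^2\big)^{1/2}\le\frac2\beta\|v\|=s\|v\| .
\end{equation}

\smallskip\noindent{\em Step 2: coupling the signs with the sample.}
Define
\[
\pi_{t,j}=1-(1-p)\prod_{i=1}^t\frac1{1-\beta\xi_{i,j}}\le1 .
\]
A sign $\xi$ with the above law satisfies
\begin{equation}\label{eq:tilt}
\EE\frac1{1-\beta\xi}=1,\qquad\EE\frac{\xi}{1-\beta\xi}=0 .
\end{equation}
Hence the processes $(\pi_{t,j})_t$, $j\in[m]$, are independent martingales started at $p$. Let $\tau$ be the first time at which $\min_j\pi_{t,j}<p/2$, and let $\tau=T$ if there is no such time. For $t<\tau$,
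\begin{equation}\label{eq:incr}
|\pi_{t+1,j}-\pi_{t,j}|\le\frac{\beta}{1-\beta}\le\sqrt2\,\beta\le\frac p2 ,
\end{equation}
so $\pi_{\tau,j}\in[0,1]$. Conditionally on $\cF_T$, put each $j$ into $S$ independently with probability $\pi_{\tau,j}$.

For $A\subseteq[m]$, the product $W_t^A=\prod_{j\in A}\pi_{t,j}\prod_{j\notin A}(1-\pi_{t,j})$ is a martingale. Optional stopping gives
\[
\Prob(S=A\mid\cF_t)=W^A_{t\wedge\tau}.
\]
At $t=0$, this says that $S$ is a $p$-sample. It also gives $\Prob(j\in S\mid\cF_t)=\pi_{t,j}$ on the event $\{t<\tau\}$.

By \eqref{eq:tilt}, $\EE[\xi_{t+1,j}(1-\pi_{t+1,j})\mid\cF_t]=0$, and therefore $\EE[\xi_{t+1,j}\pi_{t+1,j}\mid\cF_t]=-\beta$. The other factors of $W^A_{t+1}$ are conditionally independent of $\xi_{t+1,j}$. Thus, on $\{t<\tau\}$,
\[
\EE\big[\xi_{t+1,j}\ind_{S=A}\mid\cF_t\big]=\EE\big[\xi_{t+1,j}W^A_{t+1}\mid\cF_t\big]=-\frac{\beta\,\ind_{j\in A}}{\pi_{t,j}}\,W_t^A .
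\]
Equivalently,
\begin{equation}\label{eq:key}
\EE[\xi_{t+1,j}\mid\cF_t,S]=-\frac{\beta\,\ind_{j\in S}}{\pi_{t,j}}\qquad\text{on }\{t<\tau\}.
\end{equation}
So, given $S$, all of the drift comes from the sampled indices.

\smallskip\noindent{\em Step 3: the multipliers.}
Define
\[
u_j=\EE\Big[\sum_{t<\tau}\frac{\beta\,\ind_{j\in S}}{\pi_{t,j}}\,y_{t,j}\ \Big|\ S\Big].
\]
This vector lies in the convex cone $N_j$ and vanishes for $j\notin S$. For each $t$, conditioning on $\cF_t$ gives
\[
\EE\Big[\ind_{t<\tau}\sum_j\frac{\beta^2\ind_{j\in S}}{\pi_{t,j}^2}\|y_{t,j}\|^2\Big]
=\EE\Big[\ind_{t<\tau}\sum_j\frac{\beta^2}{\pi_{t,j}}\|y_{t,j}\|^2\Big]\le\frac{2\beta^2}{ps}\,\EE\|v_t\|^2 .
\]
By the inequalities of Jensen and Minkowski, and by \eqref{eq:sum}, we get $(\EE\sum_j\|u_j\|^2)^{1/2}\le2\sqrt{2/(ps)}\,\|v\|$. This is the second claim.

\smallskip\noindent{\em Step 4: the residual.}
We have $v_t-v_{t+1}=(v_t-\sum_jy_{t,j})-\sum_j\xi_{t+1,j}y_{t,j}$. Sum this over $t<\tau$, condition on $S$, and apply \eqref{eq:key}:
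\[
v-\sum_ju_j=\EE\Big[v_\tau+\sum_{t<\tau}\Big(v_t-\sum_jy_{t,j}\Big)\ \Big|\ S\Big].
\]
By \eqref{eq:split} and \eqref{eq:sum}, $\EE\|v-\sum_ju_j\|\le\EE\|v_\tau\|+\alpha s\|v\|$. Azuma's inequality for the stopped martingales, together with \eqref{eq:incr}, yields
\[
\Prob(\tau<T)\le m\exp\Big(-\frac{(p/2)^2}{4T\beta^2}\Big)=m\exp\Big(-\frac{a^2s}{64T}\Big)\le me^{-a/8}.
\]
By \eqref{eq:decay}, $\EE\|v_T\|\le e^{-T/s}\|v\|\le e^{-a/16}\|v\|$, and $\EE\|v_\tau\|^2\le\|v\|^2$ by optional stopping. Hence
\[
\EE\|v_\tau\|\le\EE\|v_T\|+\Prob(\tau<T)^{1/2}\|v\|\le2\sqrt m\,e^{-a/16}\|v\| .\qedhere
\]
\end{proof}

\subsection{Replacing the number of constraints by the dimension}

\begin{lemma}\label{lem:dim}
There is an absolute constant $C_0\ge1$ for which the following holds. Let $N_1,\dots,N_m$ be a $(\gamma m,0)$-splitting of $N\subseteq\R^d$, and let $v\in N$ and $\theta\in(0,1]$. Put $\ell=\log\frac{ed}{\gamma\theta}$, and suppose that $k\eqdef C_0\sqrt d\,\ell^2/\gamma\le m$. If $S$ is a $(k/m)$-sample, there are $u_j=u_j(S)\in N_j$, equal to zero for $j\notin S$, with
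\[
\EE\Big\|v-\sum_ju_j\Big\|\le\theta\|v\|,\qquad\EE\sum_j\|u_j\|^2\le\frac{16\|v\|^2}{\gamma k}.
\]
\end{lemma}
\begin{proof}
Assume $v\ne0$. Put $s=\gamma m$, $p=k/m$, $s'=C_0d\ell^2$ and $r=\theta\sqrt\gamma/(9s')$. We have $\ell\ge1$ and $\log(s'/(\gamma\theta))\le\log C_0+3\ell$. Therefore a large enough absolute constant $C_0$ ensures
\begin{equation}\label{eq:C0}
4\sqrt{s'/\gamma}\;e^{-\sqrt{C_0}\,\ell/32}\le\frac\theta3,\qquad\big(1+(3/r)^d\big)e^{-s'/4}\le\frac\theta3 .
\end{equation}
If $s<2s'$, then $m<2s'/\gamma$ and $p\sqrt s=\gamma k/\sqrt s\ge\sqrt{C_0}\,\ell/2$. In this case Lemma~\ref{lem:sample} and \eqref{eq:C0} give the claim.

Otherwise, let $S'$ be a $p'$-sample of $[m]$ with $p'=2s'/s$, and generate $S$ as a $p''$-sample of $S'$, where
\[
p''=\frac p{p'}=\frac{\gamma k}{2s'}=\frac1{2\sqrt d}.
\]
Define $\psi(x)=\big(\frac1{s'}\sum_{j\in S'}\dist^2(x,N_j^\circ)\big)^{1/2}$. For fixed $x\notin N^\circ$, the ratio $s'\psi(x)^2/\dist^2(x,N^\circ)$ is a sum of independent $[0,1]$-valued variables. Its mean is at least $2s'$ by Lemma~\ref{lem:dual}(ii). Hence $\psi(x)\ge\dist(x,N^\circ)$, except with probability $e^{-s'/4}$. Likewise $|S'|\le4s'/\gamma$, except with probability $e^{-s'/4}$.

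Call $S'$ {\em good} if the size bound holds and $\psi\ge\dist(\cdot,N^\circ)$ on a fixed minimal $r$-net of the unit sphere. By \eqref{eq:C0}, $S'$ is good with probability at least $1-\theta/3$. For good $S'$, the function $\psi$ is $(2/\sqrt\gamma)$-Lipschitz, so by homogeneity
\[
\dist(x,N^\circ)\le\psi(x)+\alpha\|x\|\quad\text{for all }x,\qquad\text{where }\alpha=\frac{3r}{\sqrt\gamma}=\frac{\theta}{3s'} .
\]
By Lemma~\ref{lem:dual}(i), $(N_j)_{j\in S'}$ is an $(s',\alpha)$-splitting of $N$. Apply Lemma~\ref{lem:sample} to it with probability $p''$. Since $p''\sqrt{s'}=\sqrt{C_0}\,\ell/2$, the expected residual given $S'$ is at most $\frac23\theta\|v\|$. The multipliers are bounded by $8\|v\|^2/(p''s')=16\|v\|^2/(\gamma k)$.

If $S'$ is not good, take $u_j=0$. This adds at most $\theta\|v\|/3$ to the expected residual. Finally, replace $u_j$ by $\EE[u_j\mid S]$, which preserves both bounds by Jensen's inequality.
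\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $N$ and $N_j$ be the normal cones of $\cX$ and $\cX_j$ at $x^*$, and let $v=-\nabla f(x^*)\in N$. By Assumption~\ref{as:reg} and Lemma~\ref{lem:dual}(i), $(N_j)$ is an $(s,0)$-splitting of $N$ with $s=\gamma m$. Put $p=k/m$, so that $ps=\gamma k$.

(i) First let $k=k(\theta)$. If the minimum in \eqref{eq:k} is one of the first two terms, split $v=\sum_jy_j$ and take $u_j=\ind_{j\in S}\,y_j/p$. Then
\[
\EE\sum_j\|u_j\|^2\le\frac{\|v\|^2}{\gamma k},\qquad\EE\Big\|v-\sum_ju_j\Big\|^2\le\frac{1-p}{\gamma k}\|v\|^2\le\theta\|v\|^2 .
\]
If it is the third or the fourth term, use Lemma~\ref{lem:sample} or Lemma~\ref{lem:dim}, respectively. This gives the required bound on the multipliers, and $\EE\|v-\sum_ju_j\|\le\theta\|v\|$. Whenever the residual exceeds $\|v\|$, reset all $u_j$ to zero. Both bounds persist, and the residual is now at most $\|v\|$. Its second moment is therefore at most $\theta\|v\|^2$.

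For $k>k_1\eqdef k(\theta)$, let $S_1$ be a $(k_1/k)$-sample of $S$, with multipliers $u_j^1$ as above, and put $u_j=\EE[u_j^1\mid S]$. Jensen's inequality preserves the residual bound. Since $u_j^1=0$ for $j\notin S_1$, Cauchy--Schwarz gives $\|u_j\|^2\le(k_1/k)\,\EE[\|u^1_j\|^2\mid S]$, which is the required scaling.

(ii) Since $h_S(x^*)=0$, we have $Opt_{\lambda,S}\le f^*$. By \eqref{eq:normal} and Young's inequality,
\[
\frac\lambda kh_j(x)\ge\langle u_j,x-x^*\rangle-\frac k{2\lambda}\|u_j\|^2 .
\]
Adding these inequalities to the strong convexity inequality for $f$ at $x^*$, and minimizing over $x$, we obtain
\[
Opt_{\lambda,S}\ge f^*-\frac1{2\mu}\Big\|v-\sum_{j\in S}u_j\Big\|^2-\frac k{2\lambda}\sum_{j\in S}\|u_j\|^2 .
\]
Now take expectations and use (i).

(iii) Strong convexity of $f+\lambda h_S$ gives $\frac\mu2\|x^*-x^*_{\lambda,S}\|^2\le f^*-Opt_{\lambda,S}$. Apply (ii). \qed

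\section{Exact Theory: Lower Bounds}\label{app:lower}

\subsection{One block}

Fix an integer $b\ge100$ and a height $R\in\{1,2,\dots\}\cup\{\infty\}$. Put
\[
\Lambda=\lceil\log_2b\rceil,\qquad\omega=2^{1/\Lambda-1},\qquad\delta=\frac3{\sqrt b},\qquad\kappa_0=\frac{\sqrt b}{12\Lambda}.
\]
Note that $\omega>1/2$, $\omega^2\le1/2$ and $\omega^\Lambda\le2/b$. We work in the Hilbert space with orthonormal basis $e_0$ and $e_{t,l}$, where $l\in[b]$ and $t$ is an integer with $0\le t\le R$. If $R=\infty$, the terms $\omega^R$ and $\omega^Re_{R,l}$ below are read as zero.

Call $A\subseteq[b]$ {\em small} if $|A|\le\kappa_0$, and define
\begin{align*}
z^A&=e_0+\sum_{l\in A}\sum_{t<R}\omega^te_{t,l},\\
N&=\{y:\ y_0\ge0,\ \ y_{t,l}\le2^t\delta y_0\ \text{ for all }t<R,\ l\in[b]\},\\
N_l&=\{y\in N:\ \langle y,z^A+\omega^Re_{R,l}\rangle\le0\ \text{ for all small }A\ni l\}.
\end{align*}
The constraints of the block are $\cY_l=N_l^\circ$. Each of them contains $\cY=N^\circ$.

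\begin{lemma}\label{lem:block}
\begin{itemize}
\item[(i)] $\sum_l\dist^2(x,\cY_l)\ge\frac b{100}\dist^2(x,\cY)$ for all $x$. In particular, $\bigcap_l\cY_l=\cY$.
\item[(ii)] For small $A$ we have $\|z^A\|^2\le1+2|A|$, $\dist(z^A,\cY)\le5$, and $\dist(z^A,\cY_l)\le\omega^R$ for $l\in A$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $0\ne y\in N$. We show that $\langle y,z^A\rangle\le5\|y\|$ for small $A$, and that $y$ splits as in \eqref{eq:split} with $s=b/100$ and $\alpha=0$.

Let $t$ be the least integer in $[0,R)$ with $\|y\|\le2^ty_0$, and let $t=R$ if there is none. If $t=\infty$, then $y_0=0$ and all coordinates of $y$ are nonpositive. In that case $\langle y,z^A\rangle\le0$, the vector $y$ lies in every $N_l$, and it splits into $b$ equal parts. So assume that $t$ is finite. By minimality,
\begin{equation}\label{eq:level}
2^ty_0\le2\|y\| .
\end{equation}

\smallskip\noindent{\em The inner product.}
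Let $A$ be small. We divide $\langle y,z^A\rangle$ into three parts. The coordinate $0$ contributes $y_0\le2\omega^t\|y\|$. Since $1-2^{-1/\Lambda}\ge1/(2\Lambda)$, the levels $i\le t+\Lambda$ contribute at most
\[
\kappa_0\delta y_0\sum_{i=0}^{t+\Lambda}2^{i/\Lambda}\le\frac{y_0}{4\Lambda}\cdot4\Lambda\,2^{t/\Lambda}=\omega^t2^ty_0\overset{\eqref{eq:level}}{\le}2\omega^t\|y\| .
\]
By Cauchy--Schwarz, the higher levels contribute at most $\sqrt{\kappa_0}\,\omega^{t+\Lambda}\|y\|\le\omega^t\|y\|$. Hence
\begin{equation}\label{eq:five}
\langle y,z^A\rangle\le5\omega^t\|y\|,\qquad\langle y,z^A+\omega^Re_{R,l}\rangle\le6\omega^t\|y\| .
\end{equation}

\smallskip\noindent{\em The splitting.}
If $t<R$, let $U=\{l:y_{t,l}\le2^t\delta y_0/2\}$. Since $\|y\|\le2^ty_0$, at most $4/\delta^2<b/2$ indices lie outside $U$. If $t=R$, let $U=[b]$. In both cases $|U|\ge b/2$. For $l\in U$, put
\[
Y_l=y-7\|y\|\,(e_{t,l}-\bar e),\qquad\bar e=\frac1{|U|}\sum_{j\in U}e_{t,j}.
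\]
We first check that $Y_l\in N$. This is clear for $t=R$, because level $R$ is unconstrained. For $t<R$, only the coordinates $(t,j)$ with $j\in U$ change, and each increases by at most
\[
\frac{7\|y\|}{|U|}\le\frac{14\cdot2^ty_0}{b}\le\frac{2^t\delta y_0}{2}.
\]
Next, for small $A\ni l$ we have
\[
\langle e_{t,l}-\bar e,\ z^A+\omega^Re_{R,l}\rangle\ge\omega^t\Big(1-\frac{|A|}{|U|}\Big)\ge\frac67\,\omega^t .
\]
Together with \eqref{eq:five}, this shows $Y_l\in N_l$. The vectors $Y_l/|U|$, $l\in U$, sum to $y$, and their squared norms sum to at most $50\|y\|^2/|U|\le100\|y\|^2/b$.

Part (i) now follows from Lemma~\ref{lem:dual}(ii). In (ii), the norm bound follows from $\omega^2\le1/2$, and $\dist(z^A,\cY)\le5$ follows by taking $y=\Pi_N(z^A)$ above. The last bound holds because $z^A+\omega^Re_{R,l}\in\cY_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $b=\lceil100s\rceil$. Then $100\le b\le\min\{m,101s\}$, and
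\[
q\eqdef\Big\lfloor\frac mb\Big\rfloor\in\Big[\frac1{202\gamma},\frac1{100\gamma}\Big],\qquad\kappa_0\asymp\frac{\sqrt s}{\log(2s)} .
\]
Let $R$ be the least height with $\omega^R\le\min\{\zeta,1/b\}$, so that $R=\infty$ if $\zeta=0$. Take the orthogonal sum of $q$ blocks, with points $x=(x^{(1)},\dots,x^{(q)})$. For $\zeta>0$, its dimension is at most $m(R+2)=O(m\log(m/\zeta))$.

Let $qb$ of the constraints be the sets $\{x:x^{(i)}\in\cY_l\}$, and let the remaining ones be the whole space. By Lemma~\ref{lem:block}(i), $\cX=\cY^q$ and Assumption~\ref{as:reg} holds. Define
\[
f(x)=\frac\mu2\|x\|^2-g\sum_{i=1}^qx^{(i)}_0,\qquad g=\frac G{\sqrt q}.
\]
Since $e_0\in N$, we have $x^*=0$, $f^*=0$ and $\|\nabla f(x^*)\|=G$.

(i) Suppose that $|S|\le q\kappa_0/2$. This threshold is of order $\sqrt{m/\gamma}/\log(2s)$. Let $A_i\subseteq[b]$ index the constraints of $S$ in block $i$. At least $q/2$ blocks have $|A_i|\le2|S|/q\le\kappa_0$. Put $Q=1+4|S|/q$, and set $x^{(i)}=\frac g{\mu Q}z^{A_i}$ in these blocks and $x^{(i)}=0$ in the others. By Lemma~\ref{lem:block}(ii), $\dist(x,\cX_j)\le\zeta G/\mu$ for all $j\in S$, and
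\begin{equation}\label{eq:gap}
f(x)\le-\frac q2\cdot\frac{g^2}{2\mu Q}=-\frac{G^2}{4\mu Q}.
\end{equation}
It remains to note that $Q\le808(1+\gamma|S|)$.

(ii) Put $\kappa=\min\{\kappa_0,K^2/32\}$, and let $\Sigma_i$ be the part of $\Sigma$ contributed by block $i$. At least $q/2$ blocks have $\Sigma_i\le2\Sigma/q$. In such a block, write $\lambda_l$, $l\in[b]$, for the weights, and let $A$ index the $\lfloor\kappa\rfloor$ largest of them. Then $\sqrt{\lambda_l/\mu}\le\Sigma_i/\kappa$ for $l\notin A$. By Lemma~\ref{lem:block}(ii) and $\omega^{2R}\le1/\kappa$,
\[
\|z^A\|^2+\sum_l\frac{\lambda_l}{\mu}\dist^2(z^A,\cY_l)\le1+2\kappa+\frac{25\Sigma_i^2}{\kappa}+\omega^{2R}\Sigma_i^2\le Q'\eqdef1+2\kappa+\frac{104\,\Sigma^2}{q^2\kappa}.
\]
Take $x^{(i)}=\frac g{\mu Q'}z^A$ in these blocks and zero elsewhere. Since the sets are cones, the objective of \eqref{eq:weighted} at this point is at most $-G^2/(4\mu Q')$. Accuracy $\eps$ therefore forces $Q'\ge K^2/4$. As $1+2\kappa\le K^2/8$, we obtain $\Sigma\ge qK\sqrt\kappa/29$, which is the claim.

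(iii) If $|S|>q\kappa_0/2$, we are done. Otherwise the point in \eqref{eq:gap} lies in $\bigcap_{j\in S}\cX_j$, because $\zeta=0$. Hence $1+4|S|/q\ge K^2/4$, and so $|S|\ge3qK^2/64$. \qed

\medskip
For finite $R$, the cone $\cY_l$ is generated by $\cY$ and the vectors $z^A+\omega^Re_{R,l}$, and the points of $\cY$ vanish at level $R$. Comparing coordinates at that level shows that $\cY_l\cap\cY_{l'}=\cY$ for $l\ne l'$. So $2q=O(1/\gamma)$ constraints describe $\cX$, as stated after Theorem~\ref{thm:lower}.

\section{Algorithm Complexities: the Inner Solver}\label{app:solver}

We include the analysis of the inner loop because we need a separate count for each term.

\begin{lemma}\label{lem:rpdg}
Fix $S$, and let $\bar x$ minimize \eqref{eq:phi}. Algorithm~\ref{alg:inner} satisfies $\EE\|x^T-\bar x\|^2\le\eta\|x^0-\bar x\|^2$. In expectation, it evaluates $\nabla\phi_i$ at most $2+(1+\sqrt{L_i/M})\log(\rho^{-3}\eta^{-1})$ times.
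\end{lemma}
\begin{proof}
The expected number of evaluations is $1+T\rho/a_i$, which gives the second claim. For the first, let $\psi_i(z)=\phi_i(z)-\phi_i(\bar x)-\langle\nabla\phi_i(\bar x),z-\bar x\rangle\ge0$, and put
\[
\Psi^t=\sum_i\psi_i(z_i^t),\qquad\sigma^t=\sum_i\nabla\psi_i(z_i^t),\qquad e^t=x^t-\bar x,\qquad w^t=e^t-\frac\rho Mq^t .
\]
Since $\sum_i\nabla\phi_i(\bar x)=-M\bar x$, the update of $x$ reads
\begin{equation}\label{eq:xupd}
\rho\sigma^t=M\big((1-\rho)w^t-e^{t+1}\big).
\end{equation}
Let $z_i^+=(1-a_i)z_i^t+a_ix^{t+1}$ and $g_i=\nabla\psi_i(z_i^+)-\nabla\psi_i(z_i^t)$. Convexity and smoothness give
\begin{align*}
\psi_i(z_i^t)&\ge\psi_i(z_i^+)+\langle\nabla\psi_i(z_i^+),z_i^t-z_i^+\rangle+\frac{\|g_i\|^2}{2L_i},\\
0=\psi_i(\bar x)&\ge\psi_i(z_i^+)+\langle\nabla\psi_i(z_i^+),\bar x-z_i^+\rangle .
\end{align*}
Combine them with weights $1-a_i$ and $a_i$, and use $(1-a_i)/L_i\ge(1-a_i)^2/L_i=a_i^2/M$:
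\[
\psi_i(z_i^+)\le(1-a_i)\psi_i(z_i^t)+a_i\langle\nabla\psi_i(z_i^+),e^{t+1}\rangle-\frac{a_i^2}{2M}\|g_i\|^2 .
\]
Let $\EE_t$ denote expectation over the index sampled at step $t$. We have $\rho q^{t+1}=a_ig_i$ with probability $\rho/a_i$, so $\EE_tq^{t+1}=\sum_ig_i$. Hence
\[
\EE_t\Psi^{t+1}\le(1-\rho)\Psi^t+\rho\langle\sigma^t+\EE_tq^{t+1},e^{t+1}\rangle-\frac{\rho^2}{2M}\EE_t\|q^{t+1}\|^2 .
\]
For $V^t=\Psi^t+\frac M2\|w^t\|^2$, this yields
\[
\EE_tV^{t+1}\le(1-\rho)\Psi^t+\frac M2\|e^{t+1}\|^2+\rho\langle\sigma^t,e^{t+1}\rangle\le(1-\rho)V^t-\frac{M\rho}2\|e^{t+1}\|^2 ,
\]
where the last step uses \eqref{eq:xupd} and $2\langle w^t,e^{t+1}\rangle\le\|w^t\|^2+\|e^{t+1}\|^2$. Finally, $V^0\le\frac12(M+\sum_iL_i)\|e^0\|^2\le\frac M{2\rho^2}\|e^0\|^2$. Therefore $\EE\|e^T\|^2\le\rho^{-3}(1-\rho)^T\|e^0\|^2\le\eta\|e^0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Theorem~\ref{thm:upper}(iii), applied to $F$ with $\theta=1/B^2$, gives $\EE\|\bar x-x_F\|^2\le17\|\nabla F(x_F)\|^2/(MB)^2$. By Lemma~\ref{lem:rpdg} and the triangle inequality in $L^2$,
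\[
\big(\EE\|x^T-x_F\|^2\big)^{1/2}\le(1+\sqrt\eta)\frac{\sqrt{17}\,\|\nabla F(x_F)\|}{MB}+\sqrt\eta\,\|x^0-x_F\| .
\]
Squaring proves the error bound, since $2\cdot(5/4)^2\cdot17\le64$.

By Lemma~\ref{lem:rpdg}, the losses are evaluated $\tO(n+\sqrt{nL/M})$ times. Since $1\le k\le B^2/\gamma$, each sampled constraint is used $\tO(B/\sqrt{\gamma k})$ times. The random size of $S$ enters the logarithm through $\rho$, which is harmless because $\EE[|S|\log(1+|S|)]\le k\log(2+k)$. The expected number of projections is thus $\tO(B\sqrt{k/\gamma})$. By \eqref{eq:k}, this is $\tO(P(B))$.
\end{proof}

\section{Increasing Regularization}\label{app:outer}

The next lemma keeps the gradient at the solution under control as regularizers are added.

\begin{lemma}\label{lem:grad}
Let $f$ be convex and differentiable, and let $F\ge f$ be $L_F$-smooth. For every $y\in\cX$,
\[
\|\nabla F(y)-\nabla f(x^*)\|^2\le2L_F\,(F(y)-f^*).
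\]
\end{lemma}
\begin{proof}
The function $\Psi=F-f^*-\langle\nabla f(x^*),\cdot-x^*\rangle$ is nonnegative and $L_F$-smooth, so $\|\nabla\Psi\|^2\le2L_F\Psi$. Optimality of $x^*$ gives $\Psi(y)\le F(y)-f^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $K\ge1$ and $G^2/\eps\le M_J\le2G^2/\eps$. Thus $B_r\ge1$ and $\eta\le1/16$. Each component of $F^r$, minus $\frac{M_r}2\|\cdot\|^2$, differs from $f_i-\frac\mu2\|\cdot\|^2$ by an affine function. So Theorem~\ref{thm:inner} applies at each stage, conditionally on the earlier ones. Since $B_r\le32K\sqrt{J+1}$, it gives the stated cost.

Define
\[
\bar x_r=\argmin_\cX F^r,\qquad\Delta_r=F^r(\bar x_r)-f^*,\qquad E_r=M_r\|x^{r+1}-\bar x_r\|^2 .
\]
Then $\Delta_0=0$, and $\Delta_{r+1}\le F^{r+1}(\bar x_r)-f^*=\Delta_r+E_r/2$. We prove by induction that $\EE E_r\le\eps/(J+1)$ for $r\le J$. If this holds at the stages before $r$, then $\EE\Delta_r\le\eps/2$. Lemma~\ref{lem:grad} gives
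\[
\EE\|\nabla F^r(\bar x_r)\|^2\le2G^2+2(L+M_r)\eps\le8G^2 .
\]
Moreover, $\frac\mu2\|\bar x_r-x^*\|^2\le f(\bar x_r)-f^*\le\Delta_r$, so $\EE\|\bar x_r-x^*\|^2\le\eps/\mu$. By Theorem~\ref{thm:inner},
\[
\EE E_r\le\frac{512G^2}{M_rB_r^2}+4\eta M_r\Big(D^2+\frac\eps\mu\Big)\le\frac{\eps}{2(J+1)}+\frac\eps{4(J+1)},
\]
which completes the induction.

Let $\nu=\|\hat x-\bar x_J\|$. Then $\EE\nu^2\le\eps/M_J\le\eps^2/G^2\le\eps/\mu$. Since $\bar x_J\in\cX$, the two distance bounds follow. Both $y=\hat x$ and $y=\PP(\hat x)$ satisfy $\|y-\bar x_J\|\le\nu$, so
\[
|f(y)-f^*|\le\Delta_J+\|\nabla f(\bar x_J)\|\,\nu+\frac L2\nu^2 .
\]
Lemma~\ref{lem:grad} with $F=f$ gives $\EE\|\nabla f(\bar x_J)\|^2\le4G^2$. By Cauchy--Schwarz, the right-hand side has expectation at most $\eps/2+2\eps+\eps/2=3\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvx}]
Put $\mu=\eps/D^2$ and $\tilde f=f+\frac\mu2\|\cdot-x^0\|^2$, and let $\tilde x$ minimize $\tilde f$ over $\cX$. Comparison with $x^*$ gives $\tilde f(\tilde x)\le f^*+\eps/2$ and $\|\tilde x-x^0\|\le D$. Since $(L+\mu)\eps\le2G^2$, Lemma~\ref{lem:grad} gives $\|\nabla\tilde f(\tilde x)\|\le3G$. Apply Theorem~\ref{thm:main} to $\tilde f$ with the bound $3G$, so that $K=3GD/\eps$, and use $f\le\tilde f$.
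\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ncvx}]
We use the inexact proximal point scheme of \cite{DG}. Put $B=64G/\eps$ and $T=\lceil8L\Delta/\eps^2\rceil$, and iterate
\[
x^{t+1}=\MM\big(f+L\|\cdot-x^t\|^2,\ L,\ B,\ 1/16,\ x^t\big).
\]
Theorem~\ref{thm:inner} applies with $M=L$ and smoothness $2L$, and gives the stated cost. Let $\nu_t=\|x^t-\prox(x^t)\|$. At $\prox(x^t)$, the objective of the subproblem has a gradient of norm at most $G+2L\nu_t$. Since $B\ge64$,
\[
\EE\big[\|x^{t+1}-\prox(x^t)\|^2\mid x^t\big]\le\frac{128G^2}{L^2B^2}+\frac{\nu_t^2}4 .
\]
Let $\varphi(x)=\min_{y\in\cX}f(y)+L\|y-x\|^2$. Choosing $y=\prox(x^t)$ in the definition of $\varphi(x^{t+1})$ gives
\[
\varphi(x^{t+1})\le\varphi(x^t)-L\nu_t^2+L\|x^{t+1}-\prox(x^t)\|^2 .
\]
Sum over $t<T$, and use $\varphi(x^0)\le f(x^0)$ and $\varphi\ge\inf_\cX f$:
\[
\frac1T\sum_{t<T}4L^2\,\EE\nu_t^2\le\frac{16L\Delta}{3T}+\frac{2048G^2}{3B^2}\le\eps^2 .
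\]
Take $\hat x$ uniformly at random from $x^0,\dots,x^{T-1}$.
\end{proof}

\end{document}
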